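# Zipf's Law Squares the Sparsity in Group-Sparse Transfer Learning of Word Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-trained word embeddings are often adapted to a specialized domain in which only a few words change meaning. Xu, Zhao, Bastani and Bastani do this with a group-sparse penalty and prove, under a compatibility condition, an error bound linear in the number $s$ of changed words. We show that their estimator is governed by a different quantity, an *effective sparsity* determined by the pre-trained embeddings. For every well-conditioned embedding matrix in general position, this quantity gives the required number of Gaussian measurements up to constants. When word frequencies follow Zipf's law, it is at least $\min\{s^2/4,d\}$ for a vocabulary of size $d$, so changing $2\sqrt d$ words can be as costly as changing all of them. The same squaring appears in the estimation error on co-occurrence counts, for every choice of the regularization parameter. The loss is avoidable: in a Zipfian sensing model, leaving the $s$ most frequent words unpenalized restores linear scaling.

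*Key words:* word embeddings, transfer learning, group sparsity, matrix factorization, lower bounds, Zipf's law

## 1. Introduction

An analyst working with clinical notes or financial reports rarely has enough text to train word embeddings from scratch. Most words keep their ordinary meaning in such documents, so it is natural to start from embeddings trained on a large *proxy* corpus and correct a few of them using the scarce *gold* data. Xu et al. (2021) formalize this as matrix factorization with an $\ell_{2,1}$ penalty on the change in the embeddings. Their error bound replaces the vocabulary size $d$ with the number $s$ of changed words.

However, that bound rests on a quadratic compatibility condition, which they justify for embeddings whose rows are uniformly small. Factors of a co-occurrence probability matrix do not look like this. Their column space contains the vector of word frequencies, and the $j$-th most common word has frequency roughly proportional to $1/j$.

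We ask how much data the estimator needs for a given set of pre-trained embeddings. The key observation is that the data are invariant to rotations of the embeddings, while the penalty is not. To illustrate, suppose word $j$ has an embedding of length $1/j$, and the first $s$ words turn through a small angle $t$. The true change incurs a penalty of about $t\log s$. Turning all the *other* words through $-t$ explains the data equally well. Turning only words $s+1,\dots,m$ explains them up to an error of order $t/\sqrt m$, at a penalty of $t\log(m/s)$. This wrong explanation is cheaper until $m\approx s^2$.

Our results make this calculation general and sharp.

- We define an effective sparsity $k\in[s,d]$. For well-conditioned embeddings of dimension $r\le s$ in general position, order $k(r+\log(ed/k))$ Gaussian measurements are both necessary and sufficient for the estimator (Theorems 1 and 2).
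- For embeddings whose lengths decay as $j^{-\alpha}$, the effective sparsity has order $s$ if $\alpha<1$, order $\min\{s^2,d\}$ if $\alpha=1$, and order $d$ if $\alpha>1$ and $s$ exceeds a constant. For flat embeddings, its worst-case value jumps from at most $4s$ to $d$ at $s=d/(2r)$ (Proposition 1).
- In the word count model of Xu et al., we construct a Zipfian example on which every tuning has error at least of order $s/\sqrt n$, although $\sqrt{s/n}\,\log s$ is attainable (Theorem 3).

There are two technical challenges. First, the lower bound must hold as the penalty weight tends to zero, so we need a wrong solution that satisfies the quadratic measurements exactly. We build it from a reflection and a fixed-point argument. Second, the usual cone condition of Lasso theory gives up a constant factor in the penalty. In the calculation above, such a factor would change the exponent of $s$, so the upper bound cannot afford it.

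### 1.1 Related Literature

The closest work is Xu et al. (2021), which builds on the sparse-shift model of Bastani (2021) and gives upper bounds only. Subsequent work studies transfer of subspaces with sparse edits (Chen et al. 2026) and row-wise fusion of latent factors given estimated loadings (Gu et al. 2026), both under incoherence assumptions. Minimax lower bounds are available for spectral transfer (Zhao et al. 2026) and joint-sparse transfer (Lim and Kolar 2026) in regression. These results do not address a sparsity penalty acting on a factor that the data determine only up to rotation. To our knowledge, no lower bound of the present kind has been published for this estimator.

Our effective sparsity is a reciprocal of the compatibility constant in van de Geer (2018), computed for a particular projection matrix. That paper and Bellec (2018) show that such constants are unavoidable for the Lasso. Our proof of Theorem 3 adapts Bellec's combination of a bias bound with a noise barrier. März et al. (2023) characterize sampling rates for convex $\ell_1$-synthesis through a conic Gaussian width. Our problem is nonconvex, and our characterization also accounts for reflections, which a linearization does not see.

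We borrow the quotient property of Gaussian matrices (Wojtaszczyk 2010), the passage from scalar to joint sparsity (Lai and Liu 2011), and the usual decomposition into blocks of decreasing size (Candès et al. 2006). Proposition 1(c) follows the uncertainty-principle argument of Donoho and Stark (1989). Kunstner and Bach (2025) study a different effect of Zipf's law, on the speed of gradient descent.

## 2. Problem Formulation

We recall the observation model (§2.1), the relation between the domains (§2.2), and the estimator (§2.3).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_r(U)$ for the $r$-th singular value, and $\|U\|_{2,1}$ for the sum of the row norms. For $J\subseteq[d]=\{1,\dots,d\}$, $U_J$ is $U$ with the rows outside $J$ set to zero, and likewise for vectors. The letter $R$ denotes an $r\times r$ orthogonal matrix. Let $H_m=\sum_{j\le m}1/j$ and
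$$N(k,r)=k\big(r+\log(ed/k)\big).$$
The constants $c,C>0$ may change between occurrences and are universal unless stated otherwise.

### 2.1 Matrix Sensing

The gold embeddings are the rows of $U_g\in\mathbb R^{d\times r}$, and $\Theta_g=U_gU_g^T$. We observe
$$X=\mathcal A(\Theta_g)+\epsilon\in\mathbb R^n,\qquad \mathcal A(\Theta)_i=\langle A_i,\Theta\rangle. \tag{1}$$
The noise is independent of $\mathcal A$ and has independent $\sigma$-subgaussian entries. We measure error by
$$\operatorname{dist}(U,U_g)=\min_R\|U-U_gR\|_{2,1}.$$
Xu et al. evaluate this norm at one particular rotation, so our lower bounds also apply to their loss.

### 2.2 Transfer Learning

The proxy embeddings $U_p\in\mathbb R^{d\times r}$ have rank $r$ and rows $u_j$. The shift $\Delta=U_g-U_p$ has at most $s\ge1$ nonzero rows. Let $P$ be the orthogonal projection onto the column space of $U_p$, and let $P^\perp=I-P$. Define
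$$\operatorname{pen}(U)=\|U-U_p\|_{2,1},\qquad \operatorname{pen}^*=\min_R\operatorname{pen}(U_gR).$$

### 2.3 Estimation Procedure

Given a first-stage estimate $\widehat U_p=U_p+\nu$, the transfer estimator of Xu et al. is
$$\widehat U\in\operatorname*{argmin}_{\|U-\widehat U_p\|_{2,1}\le 2L}\ \frac1n\|X-\mathcal A(UU^T)\|^2+\lambda\|U-\widehat U_p\|_{2,1}. \tag{2}$$
Our lower bounds give it a perfect first stage, $\nu=0$. We use two benchmarks. The *best-subset estimator* minimizes the squared loss over matrices that differ from $U_p$ in at most $s$ rows. The *gold estimator* minimizes it over all of $\mathbb R^{d\times r}$.

## 3. Limits of Group-Sparse Transfer Learning

We state our assumptions (§3.1), give matching sample complexity bounds (§3.2), evaluate them (§3.3), and describe a remedy (§3.4).

### 3.1 Assumptions

Throughout §3, $r,s\le c_0d$ for a small universal constant $c_0\le1/4$. We normalize $\|U_p\|=1$. Let $\chi=1/\sigma_r(U_p)$ be the condition number, and let $\bar r=\|U_p\|_F^2\ge\max\{1,r/\chi^2\}$ be the stable rank. The class $\mathcal U_s$ consists of all $U_g$ that differ from $U_p$ in at most $s$ rows and satisfy
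$$\|U_g-U_p\|_F\le4,\qquad \sigma_r(U_g)\ge 1/(13\chi^2).$$

**Assumption 1.** The entries of $A_1,\dots,A_n$ are independent $N(0,1)$.

**Assumption 2 (General position).** Any $r$ rows of $U_p$ are linearly independent.

Assumption 2 holds for almost every matrix and is used only in the lower bound.

**Definition 1.** The *effective sparsity* $k=k_s(U_p)$ is the smallest integer in $[s,d-1]$ such that
$$\|y_J\|_1-\|y_{J^c}\|_1\le\sqrt k\,\|P^\perp y\|\qquad\text{for all }y\in\mathbb R^d,\ |J|\le s. \tag{3}$$
If there is no such integer, we set $k=d$.

Without the projection, (3) would hold with $k=s$. The projection discounts changes that stay in the column space of $U_p$, as rotations and reflections do. Note that $k$ depends on neither the gold embeddings nor the design.

### 3.2 Main Result

**Theorem 1 (Lower bound).** *Suppose Assumptions 1 and 2 hold, $\sigma=0$ and $\nu=0$. There are $U_g\in\mathcal U_s$ and $\eta>0$, depending only on $U_p$ and $s$, with the following property. If*
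$$n\le c\,N(k,\bar r),$$
*then with probability at least $1-3e^{-cN(k,\bar r)}$, every solution of (2), for every $\lambda>0$ and $L>0$, satisfies $\operatorname{dist}(\widehat U,U_g)\ge\eta$.*

The proof is in Appendix A. Below this sample size, the estimator has an error floor even with noiseless data and exact proxy embeddings. The statement covers all tuning parameters simultaneously, so cross-validation cannot help. The next result shows that the threshold is sharp.

**Theorem 2 (Upper bound).** *Suppose Assumption 1 holds and $r\le s$. Let $U_g\in\mathcal U_s$ and $\max\{\|\Delta\|_{2,1},\|\nu\|_{2,1}\}\le L\le4\sqrt k$. There is a constant $C$, depending only on $\chi$, such that if*
$$n\ge C\,N(k,r),\qquad \lambda>0,\qquad \lambda\ge C\sigma\sqrt{\frac{r+\log(ed/k)}{n}},$$
*then with probability at least $1-Ce^{-N(k,r)}$, every solution of (2) satisfies*
$$\|\widehat U\widehat U^T-\Theta_g\|_F\le C\Big(\lambda\sqrt k+\frac{\|\nu\|_{2,1}}{\sqrt k}\Big).$$

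The proof is in Appendix B. When $\sigma=0$ and $\nu=0$, the error vanishes as $\lambda\to0$. Thus, for bounded $\chi$, the worst-case sample complexity of (2) is $\Theta(N(k,r))$ for each individual $U_p$ in general position.

### 3.3 Effective Sparsity

**Proposition 1.**

*(a) If the row sums of $U_pU_p^T$ are a nonzero multiple of $(1/j)_{j\le d}$, then $k\ge\min\{s^2/4,d\}$.*

*(b) Let $u_j\propto j^{-\alpha}\xi_j$, where $\alpha>1/2$ and the $\xi_j\in\mathbb R^r$ are i.i.d., bounded, and have a density. Almost surely, Assumption 2 holds and there is a constant $C$, independent of $d$ and $s$, such that $\chi\le C$ and*
$$\begin{cases}k\le Cs, & \alpha<1,\\ C^{-1}\min\{s^2,d\}\le k\le C\min\{s^2,d\}, & \alpha=1,\\ k=d\ \text{ for all } s\ge C, & \alpha>1.\end{cases}$$

*(c) If $s\max_jP_{jj}\le1/2$, then $k\le4s$. Conversely, suppose $r$ divides $d$ and $s>d/(2r)$. Then there are matrices in general position with $k=d$, with $\chi$ arbitrarily close to $1$, and with $\max_jP_{jj}$ arbitrarily close to $r/d$.*

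The proof is in Appendix C. The row sums of a co-occurrence matrix are the word frequencies. By part (a) and Theorem 1, the estimator therefore needs $c\min\{s^2,d\}$ measurements for *every* Zipfian proxy in general position, whatever its condition number. Part (b) shows that the exponent $2$ is exact and that Zipf's law is the critical case. At $k=d$ and bounded $\chi$, the requirement has order $dr$, which suffices without any proxy data (Candès and Plan 2011).

Part (c) settles the flat case. Proposition 1 of Xu et al. covers flat embeddings when $sL\lesssim\sqrt d$. We find that the exact limit is $s\max_jP_{jj}=1/2$.

**Remark 1.** Our results do not contradict the main theorem of Xu et al., which assumes quadratic compatibility. The effect of rotations drops out in their proof of Proposition 1, which uses $\|\Delta U^T+U\Delta^T\|_F^2=4\|\Delta U^T\|_F^2$. This identity fails when $\Delta=UK$ for a nonzero skew-symmetric $K$, since the left side is then zero.

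### 3.4 Restoring Linear Scaling

**Corollary 1.** *Suppose Assumption 1 holds and $r\le s$.*

*(a) For any $U_p$ and $n\ge CN(s,r)$, the best-subset estimator recovers $\Theta_g$ with Frobenius error at most $C\sigma\sqrt{N(s,r)/n}$, with probability at least $1-Ce^{-N(s,r)}$.*

*(b) In Proposition 1(b) with $\alpha=1$, omit words $1,\dots,s$ from the penalty in (2). There is an integer $C$, independent of $d$ and $s$, such that Theorem 2 holds with $k=Cs$ whenever $Cs<d$.*

The proof is in Appendix C. Thus the quadratic cost comes from the penalty and is not inherent in the estimation problem.

## 4. Comparing Error Bounds

We now turn to word counts, using an example in which both domains have valid co-occurrence probabilities. Let $r=2$, and let $d$ and $s$ be even with $8\le s\le\sqrt{d/3}$. Identify rows with complex numbers, write $H=H_{d/2}$, and set
$$\pi_j=\frac1{2H\lceil j/2\rceil},\qquad u_j=\pi_j\Big(1+\frac{(-1)^j\mathrm i}{2}\Big),\qquad \theta=\frac1{10H},\qquad z=\frac{e^{\mathrm i\theta}-1}{\sum_{j\le s}\pi_j}.$$
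Obtain $U_g$ by multiplying the first $s$ rows of $U_p$ by $1+z$.

Since $|z|\le1/10$, any two rows of either matrix form an angle below $\pi/3$. The rows of $U_p$ sum to $1$, and those of $U_g$ sum to $e^{\mathrm i\theta}$. Hence both Gram matrices have total mass one and positive entries of order $\pi_j\pi_l$. The proxy word frequencies are the $\pi_j$. Put $b=\sqrt5/(2H)$, which is the order of both singular values of $U_g$.

We observe a matrix $Y$ with independent entries, under one of two models:

- *Counts:* $nY_{jl}\sim\mathrm{Binomial}(n,(\Theta_g)_{jl})$. This is the word model of Xu et al. for a text with $n$ word pairs.
- *Gaussian noise:* $Y_{jl}\sim N((\Theta_g)_{jl},\sigma^2/n)$ with $\sigma>0$.

Up to scaling and an additive constant, the loss in (2) becomes $\|Y-UU^T\|_F^2$. We take $\nu=0$.

**Theorem 3.** *As $n\to\infty$, the quantity $\sqrt n\operatorname{dist}(\widehat U,U_g)$ obeys the following bounds.*

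| Estimator | Counts | Gaussian noise |
|---|---|---|
| Transfer estimator (2) | $\ge cs$ | $\ge c\sigma s^2/b$ |
| Best subset | $\le C\sqrt s\log s$ | $\le C\sigma s/b$ |
| Gold | $\le C\sqrt d$ | $\le C\sigma d/b$ |

*The first row holds simultaneously for all $\lambda>0$, all $L\ge\|\Delta\|_{2,1}$ and all solutions, with probability at least $1-e^{-cs^2}-o(1)$. Each other row holds with probability at least $0.99-o(1)$.*

The proof is in Appendix D. In both models, the transfer estimator does no better than the gold rate for a vocabulary of $s^2$ words. At $s\asymp\sqrt d$, it gains at most a constant factor from the proxy.

For comparison, Xu et al. derive a compatibility constant of order $\sigma_r^2(U_g)$ for flat embeddings. With that value and $L=\|\Delta\|_{2,1}\le b/10$, their bound in the last column would be $C\sigma s\sqrt{\log d}/b$. Theorem 3 shows that this bound cannot extend to Zipfian embeddings.

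## 5. Managerial Insights

Counting the words that change meaning is not enough to budget data collection. A coordinated shift among frequent words can look like a small shift of many other words, and a uniform penalty may prefer that explanation. Exposure to this problem depends only on the pre-trained embeddings, so it can be assessed before any gold data are gathered. Proposition 1(c) gives an easily computed sufficient condition. When embedding lengths are Zipfian, Corollary 1 suggests exempting the most frequent words from the penalty.

## 6. Conclusions

The sample complexity of group-sparse transfer learning is set by the effective sparsity, which Zipf's law raises from $s$ to at least order $\min\{s^2,d\}$. Our results concern global minimizers of the squared-loss objective, and the constants in Theorem 2 depend on the condition number. We have not analyzed local minima or the GloVe objective, whose logarithmic transform changes the lengths of the embeddings.

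## Appendix A. Lower Bound

We first find an approximate solution with a small penalty. We then correct it to fit the data exactly. Standard tools are collected in Appendix E.

**Lemma 1.** *Under Assumption 2, there are $U_g\in\mathcal U_s$, $V\in\mathbb R^{d\times r}$, $R$ and $\delta\in(0,1/4]$ such that $\|U_g\|\ge1/2$, $\|U_g\|_F\ge\sqrt{\bar r}/2$, and*
$$\|V-U_gR\|_F\le\delta,\qquad \operatorname{pen}(V)\le\operatorname{pen}^*-\sqrt k\,\delta/16. \tag{4}$$

*Proof.* We first establish the claim with $\operatorname{pen}(U_g)$ in place of $\operatorname{pen}^*$.

If $k\le256s$, let $\Delta$ have $s$ rows of equal norm, with $\|\Delta\|_F=\delta=1/(4\chi)$. Take $V=U_p$ and $R=I$. The penalty falls by $\sqrt s\,\delta\ge\sqrt k\,\delta/16$, and the other requirements are immediate.

If $k>256s$, then (3) fails with $k-1$ for some $y$ and $J$. Write $y=x+h$ with $x=Py$. The failure is strict, so we may perturb $y$ to ensure $h\ne0$. We have
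$$\|x_J\|_1-\|y_{J^c}\|_1\ge(\sqrt{k-1}-\sqrt s)\|h\|\ge\tfrac12\sqrt k\,\|h\|. \tag{5}$$
In particular $x\neq0$, and we rescale so that $x=U_pv$ with $\|v\|=1$. Since $\|x_J\|_1\le\sqrt s$, (5) gives $\delta:=2\|h\|\le1/4$. For $\beta\in\{2,4\}$, set
$$U_g=U_p-\beta x_Jv^T,\qquad R=I-2vv^T,\qquad V=U_gR-2h_{J^c}v^T.$$
Then $\|V-U_gR\|_F\le\delta$ and $V-U_p=((\beta-2)x_J-2y_{J^c})v^T$. By (5),
$$\operatorname{pen}(U_g)-\operatorname{pen}(V)=2\big(\|x_J\|_1-\|y_{J^c}\|_1\big)\ge\sqrt k\,\delta/2.$$

Clearly $\|\Delta\|_F\le4$. The rows in $J$ are multiplied by $I-\beta vv^T$, whose singular values are at least one. Hence $\|U_g\|_F\ge\|U_p\|_F$ and $\|U_g\|\ge\max\{\|(U_p)_J\|,\|(U_p)_{J^c}\|\}\ge1/\sqrt2$.

To control $\sigma_r(U_g)$, let $g=U_p^+x_J$, where $U_p^+$ is the pseudoinverse. Then $\|g\|\le\chi$ and $U_p^+U_g=I-\beta gv^T$. At least one choice of $\beta$ satisfies $|1-\beta v^Tg|\ge1/3$. For that choice, the Sherman–Morrison formula bounds the norm of the inverse by $1+12\chi$. Thus $\sigma_r(U_g)\ge1/(13\chi^2)$.

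If $\operatorname{pen}(U_g)=\operatorname{pen}^*$, we are done. Otherwise we keep $U_g$ and choose $V$, $R$ and $\delta$ anew. Let $R\ne I$ attain $\operatorname{pen}^*$. For an unchanged word $j$, row $j$ of $U_gR-U_p$ is $u_j^T(R-I)$. By Assumption 2, at most $r-1$ of these rows vanish. So $U_gR-U_p$ has $m\ge d/2$ nonzero rows. Obtain $V$ by shortening each of them by a sufficiently small $t>0$. With $\delta=t\sqrt m$, the penalty falls by $tm\ge\sqrt{k/2}\,\delta$. ∎

*Proof of Theorem 1.* Take the objects in Lemma 1. They satisfy $1/4\le\|V\|\le6$, $\|V\|_F\ge\sqrt{\bar r}/4$ and $\|\Theta_g-VV^T\|_F\le11\delta$. Put $w=\sqrt{N(k,\bar r)}$, and define
$$\mathcal K=\{D\in\mathbb R^{d\times r}:\|D\|_F\le1,\ \|D\|_{2,1}\le\sqrt k\},\qquad \mathcal L(D)=\mathcal A(DV^T+VD^T).$$
Let $G$ be a standard Gaussian $d\times d$ matrix, and write $\omega(T)=\mathbb E\sup_{M\in T}\langle G,M\rangle$ for the Gaussian width.

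*Step 1: widths.* Let $Q$ project onto the column space of $V$. For every $D$, we have $\|DV^T+VD^T\|_F\ge\|(I-Q)DV^T\|_F$. The Sudakov–Fernique inequality gives
$$\omega(\{DV^T+VD^T:D\in\mathcal K\})\ge\mathbb E\max_{D\in\mathcal K}\langle GV-QGV,D\rangle.$$
Restrict $D$ to the rows with $Q_{jj}\le2r/d$, of which there are at least $d/2$. The rows of $GV$ are independent $N(0,V^TV)$, and row $j$ of $QGV$ has covariance $Q_{jj}V^TV$. By Lemma 3, the right side is at least
$$\big(c-C\sqrt{r/d}\big)\sqrt{k\big(\|V\|_F^2+\|V\|^2\log(ed/k)\big)}.$$
This is at least a constant multiple of $w$ when $c_0$ is small.

Next, the inclusion in Lemma 3 and a union bound over $k\times k$ submatrices $G_{S,S'}$ give
$$\omega(\{DD^T:D\in\mathcal K\})\le4\,\mathbb E\max_{|S|=|S'|=k}\|G_{S,S'}\|\le C\sqrt{k\log(ed/k)}\le Cw.$$

*Step 2: three events.* Suppose $\sqrt n\le\gamma w$ for a small universal $\gamma$. Apply Lemma 2(a), with $t=\gamma w$, to the two sets above and to $\{\Theta_g-VV^T\}$. With probability at least $1-3e^{-\gamma^2w^2/2}$, the following hold for universal constants $c_1,C_2,C_3$:

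- The convex set $\mathcal L(\mathcal K)$ has support function at least $c_1w$ on the unit sphere, so it contains the ball of radius $c_1w$.
- $\|\mathcal A(DD^T)\|\le C_2w$ for all $D\in\mathcal K$.
- The residual $a=\mathcal A(\Theta_g-VV^T)$ satisfies $\|a\|\le C_3\gamma w\delta$.

*Step 3: exact interpolation.* Let $\varepsilon=\min\{1/32,c_1/(2C_2)\}$ and $\rho=\varepsilon\delta$, and require $\gamma\le c_1\varepsilon/(2C_3)$. For $D\in\rho\mathcal K$,
$$\|a-\mathcal A(DD^T)\|\le C_3\gamma w\delta+C_2w\rho^2\le c_1w\rho.$$
Therefore the correspondence
$$D\mapsto\{D'\in\rho\mathcal K:\mathcal L(D')=a-\mathcal A(DD^T)\}$$
on the compact convex set $\rho\mathcal K$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $D$. The matrix $\widetilde U=V+D$ then has zero loss. By (4),
$$\operatorname{pen}(\widetilde U)\le\operatorname{pen}^*-\eta,\qquad \eta=\sqrt k\,\delta/32.$$

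*Step 4: conclusion.* If $\widetilde U$ is feasible in (2), optimality gives $\operatorname{pen}(\widehat U)\le\operatorname{pen}(\widetilde U)$. If it is infeasible, the constraint gives the same inequality. Hence, for every orthogonal $R'$,
$$\|\widehat U-U_gR'\|_{2,1}\ge\operatorname{pen}(U_gR')-\operatorname{pen}(\widehat U)\ge\eta.\qquad∎$$

## Appendix B. Upper Bound

*Proof of Theorem 2.* Constants in this proof may depend on $\chi$. Put $M=\widehat U\widehat U^T-\Theta_g$ and $m=\|M\|_F$. By Lemma 4, $\widehat U=U_gR+D$ for some $R$ and some $D$ with $\|D\|_F\le Cm$.

If $k<d$, let $U^\circ=U_g$. If $k=d$, let $U^\circ$ be a rotation of $U_g$ attaining $\operatorname{pen}^*$. In both cases $U^\circ$ is feasible, so
$$\frac1n\|\mathcal A(M)\|^2\le\frac2n\langle\epsilon,\mathcal A(M)\rangle+\lambda\big(\operatorname{pen}(U^\circ)-\operatorname{pen}(\widehat U)+2\|\nu\|_{2,1}\big). \tag{6}$$

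*Step 1: the penalty.* We define a number $q\ge0$ for which
$$\operatorname{pen}(U^\circ)-\operatorname{pen}(\widehat U)\le\sqrt k\,(Cm-q/2). \tag{7}$$
If $k=d$, take $q=0$ and use $\operatorname{pen}^*\le\operatorname{pen}(U_gR)\le\operatorname{pen}(\widehat U)+\sqrt d\,\|D\|_F$.

Suppose $k<d$, and let $J$ be the support of $\Delta$. For any $E\in\mathbb R^{d\times r}$, apply (3) to $Eg$ and average over $g\sim N(0,I_r)$. Since $\pi/2\le2$, this gives
$$\|E_J\|_{2,1}-\|E_{J^c}\|_{2,1}\le\sqrt{2k}\,\|P^\perp E\|_F. \tag{8}$$
Now take
$$E=\widehat U-U_p-\Delta R=U_p(R-I)+D.$$
Then $P^\perp E=P^\perp D$ and $E_{J^c}=(\widehat U-U_p)_{J^c}$. Since $\|\Delta R\|_{2,1}=\|\Delta\|_{2,1}$, the left side of (7) is at most $\|E_J\|_{2,1}-\|E_{J^c}\|_{2,1}$.

Let $t$ be the $8k$-th largest row norm of $E_{J^c}$, with $t=0$ if there are fewer rows. Obtain $W$ by shortening each row of $E_{J^c}$ to length at most $t$, and set $q=\|W\|_{2,1}/\sqrt k$. Because $\|W\|_{2,1}\ge8kt$, we have $\|W\|_F^2\le t\|W\|_{2,1}\le q^2/8$. Applying (8) to $E-W$ yields
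$$\|E_J\|_{2,1}-\|E_{J^c}\|_{2,1}+\sqrt k\,q\le\sqrt{2k}\,\|D\|_F+\sqrt k\,q/2,$$
which proves (7). Also, $q\le\operatorname{pen}(\widehat U)/\sqrt k\le3L/\sqrt k\le12$.

*Step 2: decomposition.* Call a symmetric matrix *simple* if it has rank at most $2r$ and its columns lie in the span of the columns of $U_p$ and at most $11k$ coordinate vectors. We claim that $M$ is a sum of simple matrices whose Frobenius norms total at most $C(m+q)$. If $k=d$, then $M$ itself is simple.

Otherwise, let $S$ consist of $J$ and the $8k$ largest rows of $E_{J^c}$. Put $U_1=U_p+(\widehat U-U_p)_S$. Split the remaining rows of $E$, in decreasing order of norm, into blocks $F_1,F_2,\dots$ of $k$ rows each. Then $\widehat U=U_1+\sum_iF_i$. We have $\|F_1\|_F\le\sqrt k\,t$ and $\|F_{i+1}\|_F\le\|F_i\|_{2,1}/\sqrt k$, so $\sum_i\|F_i\|_F\le q$. Every term in
$$M=(U_1U_1^T-\Theta_g)+\sum_i(U_1F_i^T+F_iU_1^T)+\sum_{i,l}\tfrac12(F_iF_l^T+F_lF_i^T)$$
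is simple. Since $\|U_1\|\le\|\widehat U\|+q\le5+\sqrt m+q$, the terms after the first have total norm at most
$$2\|U_1\|q+q^2\le m+58q.$$
The first term then has norm at most $2m+58q$, which proves the claim.

*Step 3: concentration.* Put $w=\sqrt{N(k,r)}$. Consider the sums of two simple matrices that have unit Frobenius norm. For a fixed set of at most $22k$ coordinates, their Gaussian width is at most $C\sqrt{r(k+r)}$. A union bound over these sets, together with $r\le k$, bounds the total width by $Cw$.

By Lemma 2(b) and polarization, all simple $M',M''$ satisfy
$$\Big|\frac1n\langle\mathcal A(M'),\mathcal A(M'')\rangle-\langle M',M''\rangle\Big|\le\frac{Cw}{\sqrt n}\|M'\|_F\|M''\|_F. \tag{9}$$
Given $\epsilon$, the matrix $\sum_i\epsilon_iA_i$ is distributed as $\|\epsilon\|$ times a standard Gaussian matrix. Moreover, $\|\epsilon\|\le C\sigma\sqrt n$ with probability at least $1-e^{-n}$. Gaussian concentration therefore gives
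$$\frac1n|\langle\epsilon,\mathcal A(M')\rangle|\le\frac{C\sigma w}{\sqrt n}\|M'\|_F. \tag{10}$$
Both (9) and (10) hold with probability at least $1-Ce^{-w^2}$.

*Step 4: conclusion.* By Step 2, (10) and the choice of $\lambda$, the noise term in (6) is at most $\lambda\sqrt k(m+q)/4$. With $\zeta=\|\nu\|_{2,1}/\sqrt k$, (6) and (7) give
$$\frac1n\|\mathcal A(M)\|^2\le\lambda\sqrt k\,(Cm-q/4+2\zeta).$$
If $m\le\zeta$, we are done. Otherwise $q\le Cm$, because the left side is nonnegative. Step 2 and (9) then bound the left side below by $m^2-Cwm^2/\sqrt n\ge m^2/2$. Hence $m\le C\lambda\sqrt k$. ∎

## Appendix C. Effective Sparsity

We use $\log m+1/2<H_m\le\log m+1$.

*Proof of Proposition 1.* (a) The claim is trivial for $s<4$. Otherwise, note that $x=(1/j)_{j\le d}$ lies in the column space of $U_p$. Take $m=\lfloor s^2/4\rfloor$, $J=[s]$ and $y=x_{[\min\{m,d\}]}$. The left side of (3) is at least $2H_s-H_m>\log4>1$. On the other hand, $\|P^\perp y\|\le\|y-x\|\le m^{-1/2}$. So (3) fails for every integer up to $m$.

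(b) General position holds almost surely because the $\xi_j$ have a density. Before normalization, $\sigma_r(U_p)$ is bounded below using the first $r$ rows, and $\|U_p\|_F$ is bounded because $\alpha>1/2$. This bounds $\chi$.

The function $\phi(v)=\mathbb E|\xi_1^Tv|$ is a norm. Hoeffding's inequality on a $1/m$-net of its unit sphere and the Borel–Cantelli lemma show that, almost surely,
$$\sup_{\phi(v)=1}\Big|\sum_{j\le m}|\xi_j^Tv|-m\Big|\le Cm^{3/4}\qquad\text{for all }m.$$
Up to scaling, every nonzero vector in the column space has entries $x_j=j^{-\alpha}\xi_j^Tv$ with $\phi(v)=1$. Uniformly in $v$, we have $|x_j|\le Cj^{-\alpha}$, and summation by parts gives
$$\|x_{[m]}\|_1=\begin{cases}(1+o(1))\,m^{1-\alpha}/(1-\alpha),&\alpha<1,\\ \log m+O(1),&\alpha=1.\end{cases} \tag{11}$$

For the upper bounds, write $y=x+h$ with $x=Py$. If $T\supseteq J$ satisfies $\|x_T\|_1\ge2\|x_J\|_1$, then
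$$\|y_J\|_1-\|y_{T\setminus J}\|_1\le2\|x_J\|_1-\|x_T\|_1+\|h_T\|_1\le\sqrt{|T|}\,\|h\|. \tag{12}$$
Take $T=J\cup[m]$. For $\alpha<1$, we have $\|x_J\|_1\le Cs^{1-\alpha}$, so $m=Cs$ suffices. For $\alpha=1$, we have $\|x_J\|_1\le\|x_{[s]}\|_1+C\le\log s+C$, so $m=Cs^2$ suffices. If $m>d$, the bound follows from $k\le d$.

For the lower bound at $\alpha=1$, repeat (a) using (11) and $m=\lfloor s^2/C\rfloor$. The left side of (3) is again at least one, and $\|P^\perp y\|\le Cm^{-1/2}$. Bounded values of $s$ are covered by $k\ge s$.

For $\alpha>1$, fix $v$ with $x_1\ne0$. For all large $s$, we have $\sum_{j>s}|x_j|<|x_1|$. Then $y=x$ and $J=[s]$ violate (3) for every $k$.

(c) Let $p=\max_jP_{jj}$. Every entry of $P$ is at most $p$ in absolute value, so
$$\|y_J\|_1\le sp\|y\|_1+\sqrt s\,\|P^\perp y\|.$$
If $sp\le1/2$, this gives $2\|y_J\|_1-\|y\|_1\le2\sqrt s\,\|P^\perp y\|$, which is (3) with $k=4s$.

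For the converse, let the columns of $U_p$ be normalized indicators of disjoint blocks of $d/r$ words. Some $s$ entries carry more than half the $\ell_1$ norm of the first column. That column therefore violates (3) for every $k$. This property survives a small perturbation into general position. ∎

*Proof of Corollary 1.* (a) The error $M$ of the best-subset estimator is simple with $k=s$. It satisfies $\|\mathcal A(M)\|^2\le2\langle\epsilon,\mathcal A(M)\rangle$. Apply (9) and (10) with $k=s$.

(b) We have $\|x_{J\setminus[s]}\|_1\le C$, and (11) gives $\|x_{[m]\setminus[s]}\|_1\ge\log(m/s)-C$. Apply (12) to $J\setminus[s]$ and $T=(J\cup[m])\setminus[s]$, with $m$ a large multiple of $s$. This proves (3) with $k=Cs$ and with the entries in $[s]$ deleted from its left side.

Now repeat Appendix B with $U^\circ=U_g$. In Step 1, replace $J$ and $J^c$ by $J\setminus[s]$ and $J^c\setminus[s]$. In Step 2, add $[s]$ to $S$. Then $|S|\le10k$, so all terms remain simple, and Steps 3 and 4 are unchanged. ∎

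## Appendix D. Error Bounds for Word Counts

*Proof of Theorem 3.* Let $\tau_j=b/j$ for counts and $\tau_j=\sigma$ for Gaussian noise. All three estimators depend on the data only through $\Xi=(Y+Y^T)/2-\Theta_g$. By the central limit theorem, $\sqrt n\,\Xi$ converges in law to a centered symmetric Gaussian matrix $G$. Its entries on and above the diagonal are independent, with variances of order $\tau_j\tau_l$.

By Skorokhod's representation, we may assume that the convergence is almost sure. It then suffices to bound limit points along arbitrary sequences of tuning parameters and solutions. Write $\Gamma=GU_g$, $\Sigma=U_g^TU_g$ and $M=\widehat U\widehat U^T-\Theta_g$. We have
$$\sum_{j\le2a}|u_j|=bH_a,\qquad |u_j|\le b/j,\qquad \mathbb E|\Gamma_j|^2\asymp b^2\tau_j\tau_1.$$

**Transfer estimator.** We may restrict attention to a subsequence on which $\sqrt n\operatorname{dist}(\widehat U,U_g)$ is bounded.

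*Step 1: alignment.* For $R\ne I$, write $U_gR-U_p=\Delta R+U_p(R-I)$. The rows of $U_p$ come in pairs of equal length, with the same two independent directions in every pair. So there is a number $\psi(R)>0$ such that
$$\operatorname{pen}(U_gR)-\operatorname{pen}(U_g)\ge\psi(R)\,(H_{d/2}-2H_{s/2})\ge\psi(R)\,(\log6-3/2)>0.$$
Since $\lambda>0$, the matrix $\widehat U$ minimizes the penalty among its own rotations. By compactness, $\widehat U\to U_g$. In particular, the constraint in (2) is eventually inactive.

Stationarity now gives
$$\lambda Z=4(\Xi-M)\widehat U \tag{13}$$
for a subgradient $Z$ of the penalty at $\widehat U$. Its rows satisfy $|Z_j|\le1$, and $Z_j\to zu_j/|zu_j|$ for $j\le s$. By (13), $\widehat U^TZ$ is symmetric. Multiplication of the rows by $\mathrm i$ is right multiplication by a skew-symmetric matrix, so $\langle Z,\mathrm i\widehat U\rangle=0$. Hence $\langle Z,\mathrm iU_g\rangle\to0$.

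*Step 2: a test direction.* In this proof, let $k=2\lfloor s^2/16\rfloor$, so that $s\le k\le s^2/8$. Let $T$ be $\mathrm iU_g$ with its first $k$ rows set to zero. Since $z/|z|=\mathrm ie^{\mathrm i\theta/2}$, each row $j\le s$ contributes $|u_j|\cos(\theta/2)+o(1)$ to $\langle Z,\mathrm iU_g\rangle$. Each row $s<j\le k$ contributes at least $-|u_j|$. Therefore
$$\langle Z,T\rangle\le b\big(H_{k/2}-2H_{s/2}+\theta^2H_{s/2}/8\big)+o(1)\le b\big(-\log4+1/800\big)+o(1).$$
This is at most $-b$ for large $n$.

Let $B$ have rows $B_j=(b/k)\Gamma_j/|\Gamma_j|$ for $k<j\le2k$, and zero rows elsewhere. Then $\langle Z,B\rangle\le b$, so $W=B+T$ satisfies $\langle Z,W\rangle\le0$. By (13), whatever the value of $\lambda$,
$$\langle\Xi\widehat U,W\rangle\le\langle M\widehat U,W\rangle. \tag{14}$$

*Step 3: the right side of (14).* Choose $R$ so that $E=\widehat UR^T-U_g$ has $\|E\|_{2,1}=\operatorname{dist}(\widehat U,U_g)$. Then $M=EU_g^T+U_gE^T+O(1/n)$, and
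$$\langle M\widehat U,W\rangle=\langle E,\,W\Sigma+U_gW^TU_g\rangle+o(n^{-1/2}).$$
The rows of $W$ have norm at most $2b/k$. Also, $\|W^TU_g\|\le\sum_{j>k}|W_j||u_j|\le2b^2/k$. Thus every row of $W\Sigma+U_gW^TU_g$ has norm at most $Cb^3/k$. Passing to the limit in (14) gives
$$\liminf_n\sqrt n\operatorname{dist}(\widehat U,U_g)\ge ck\,\langle\Gamma,W\rangle/b^3.$$

*Step 4: the noise.* The variable $\langle\Gamma,W\rangle$ is the maximum of $\langle GU_g,B'+T\rangle$ over all $B'$ supported on $k<j\le2k$ with row norms at most $b/k$. Its mean is
$$\frac bk\sum_{k<j\le2k}\mathbb E|\Gamma_j|\ge cb^2\sqrt{\tau_k\tau_1}.$$
Each of these linear forms has variance at most $Cb^4\tau_k\tau_1/k$, because $B'+T$ vanishes on the first $k$ rows and $\|B'+T\|_F^2\le4b^2/k$. By Gaussian concentration, the maximum exceeds half its mean with probability at least $1-e^{-ck}$.

On this event, the limit inferior is at least $ck\sqrt{\tau_k\tau_1}/b$. This equals $c\sqrt k$ for counts and $c\sigma k/b$ for Gaussian noise. Since $k\asymp s^2$, the first row of the table follows.

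**Best-subset estimator.** Optimality gives $\|M\|_F\le2\|\Xi\|_F\to0$. So every limit point of $\widehat U$ is a rotation $U_gR$ that differs from $U_p$ in at most $s$ rows. Any $R\ne I$ moves at least $(d-s)/2>s$ unchanged rows. Hence $\widehat U\to U_g$, and $\widehat U-U_g$ is eventually supported on $J=[s]$.

For any $E$ supported on $J$, the $J\times J^c$ block gives
$$\|EU_g^T+U_gE^T\|_F\ge\sigma_2\big((U_p)_{J^c}\big)\|E\|_F\ge cb\,\|E\|_F/\sqrt s. \tag{15}$$
The same block of $M$ shows that $\sqrt n(\widehat U-U_g)$ is bounded. By stationarity, each of its limit points $E$ satisfies
$$E\Sigma+(U_g)_JE^TU_g=\Gamma_J. \tag{16}$$
These are the normal equations for projecting $G$ onto the matrices $EU_g^T+U_gE^T$ with $E$ supported on $J$. By (15), $E$ is a linear function of $G$ with operator norm at most $C\sqrt s/b$. Each of the four entries of $E^TU_g$ therefore has standard deviation at most $C\tau_1\sqrt s$. Multiplying (16) by $\Sigma^{-1}$ and summing row norms gives
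$$\mathbb E\|E\|_{2,1}\le\frac Cb\Big(\sum_{j\le s}\sqrt{\tau_j\tau_1}+\tau_1\sqrt s\log s\Big).$$
Markov's inequality gives the second row of the table.

**Gold estimator.** Again $\|M\|_F\le2\|\Xi\|_F$. Rotate $\widehat U$ to minimize its Frobenius distance to $U_g$. By Lemma 4, $\sqrt n(\widehat U-U_g)$ is bounded. Each limit point $E$ satisfies (16) with $J=[d]$, and $U_g^TE$ is symmetric. For such matrices,
$$\|EU_g^T+U_gE^T\|_F^2=2\|EU_g^T\|_F^2+2\|U_g^TE\|_F^2\ge cb^2\|E\|_F^2.$$
The preceding argument now yields
$$\mathbb E\|E\|_{2,1}\le\frac Cb\Big(\sum_{j\le d}\sqrt{\tau_j\tau_1}+\tau_1\log d\Big),$$
and Markov's inequality gives the last row. ∎

## Appendix E. Useful Lemmas

**Lemma 2.** *Suppose Assumption 1 holds. Let $T\subset\mathbb R^{d\times d}$ lie in the Frobenius ball of radius $\rho$, and let $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$.*

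*(a)* $\ \sup_{\|\mu\|=1}\big|\sup_{M\in T}\langle\mu,\mathcal A(M)\rangle-\omega(T)\big|\le\rho\,(C\sqrt n+t)$.

*(b) If $T=-T$, then* $\ \sup_{M\in T}\big|\|\mathcal A(M)\|-\sqrt n\|M\|_F\big|\le C\omega(T)+\rho t$.

*Proof.* The bounds in expectation are the two-sided Chevet inequality and the matrix deviation inequality (Vershynin 2018, Theorems 11.2.4 and 9.1.1). Both left sides are $\rho$-Lipschitz in the Gaussian entries, so concentration gives the tails. ∎

**Lemma 3.** *The set $\mathcal K$ of Appendix A lies in twice the convex hull of the matrices with at most $k$ nonzero rows and Frobenius norm at most one. Let $I\subseteq[d]$ with $|I|\ge d/2$. Let $(g_j)_{j\in I}$ be centered Gaussian vectors, possibly dependent, with covariances $\preceq\Sigma$. Then*
$$\mathbb E\max_{D\in\mathcal K}\sum_{j\in I}\langle g_j,D_j\rangle\le C\sqrt{k\big(\operatorname{tr}\Sigma+\|\Sigma\|\log(ed/k)\big)}.$$
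*If the $g_j$ are independent $N(0,\Sigma)$, the reverse inequality holds with $c$ in place of $C$.*

*Proof.* Sort the rows of $D\in\mathcal K$ into blocks of $k$ by decreasing norm. The Frobenius norms of the blocks sum to at most $\|D\|_F+\|D\|_{2,1}/\sqrt k\le2$, which proves the inclusion.

Gaussian concentration gives $\mathbb P(\|g_j\|^2>2\operatorname{tr}\Sigma+4\|\Sigma\|x)\le e^{-x}$. Set $a=2\operatorname{tr}\Sigma+4\|\Sigma\|\log(ed/k)$. Then
$$\mathbb E\max_{|S|\le k}\sum_{j\in S}\|g_j\|^2\le ka+\sum_j\mathbb E(\|g_j\|^2-a)_+\le ka+4k\|\Sigma\|.$$
Together with the inclusion, this gives the upper bound.

For the lower bound, form $k'=\min\{k,|I|\}$ disjoint groups of $\lfloor|I|/k'\rfloor$ indices. In each group, align one row of $D$, of length $1/\sqrt k$, with the longest $g_j$. That vector has expected length at least $c\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|\log(ed/k)}\big)$. ∎

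**Lemma 4 (Ge et al. 2017, Lemma 6).** *For $U,U'\in\mathbb R^{d\times r}$ with $\sigma_r(U')>0$,*
$$\min_R\|U-U'R\|_F^2\le\frac{\|UU^T-U'U'^T\|_F^2}{2(\sqrt2-1)\,\sigma_r^2(U')}.$$
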